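\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{gph}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\vb}{\bar v}
\newcommand{\zb}{\bar z^*}
\newcommand{\lb}{\bar\lambda}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Lsp}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{A short proof of the Gfrerer--Ye optimality conditions for mathematical programs with equilibrium constraints}
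\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gfrerer and Ye obtained necessary optimality conditions, sharper than M-stationarity, for mathematical programs with equilibrium constraints whose lower level multipliers need not be unique. We derive these conditions, under the same assumptions, from one quadratic penalty problem and the classical Lagrange multiplier rule. Repeated linearization and the computation of iterated tangent cones are not needed. An example shows that a convex hull, omitted from one clause of the original statement, has to be restored.
\end{abstract}

\section{Introduction}
The subject of this paper is the {\em mathematical program with equilibrium constraints}
\[
{\rm (MPEC)}\qquad \min_{x,y}\ F(x,y)\quad\mbox{s.t.}\quad 0\in\phi(x,y)+\widehat N_\Gamma(y),\quad G(x,y)\le0,
\]
in which $\widehat N_\Gamma$ is the regular normal cone mapping of $\Gamma:=\{y\mid g(y)\le0\}$. The functions $F$, $\phi$, $G$ are of class $C^1$ on $\R^n\times\R^m$, with values in $\R$, $\R^m$, $\R^p$, and $g:\R^m\to\R^q$ is of class $C^2$.

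Under a calmness condition, local minimizers of (MPEC) are M-stationary \cite{YeYe}. M-stationarity involves the limiting normal cone to $\Gr\widehat N_\Gamma$, which in general is not determined by the first two derivatives of $g$ at the reference point \cite[Example 1]{GO1}. Gfrerer \cite{Gfr} avoided this cone by linearizing the problem repeatedly. On that basis Gfrerer and Ye \cite[Theorem 5]{GY} gave explicit optimality conditions for (MPEC) when $g$ is 2-nondegenerate.

Their proof, the only one known to us, starts from the formula of \cite{GY17} for the tangent cone $\T$ to $\Gr\widehat N_\Gamma$. It applies the linearized M-stationarity theorem of \cite{Gfr} twice. It also determines the tangent cones to $\T$, the tangent cones to those cones, and the polars of both. This requires the Mordukhovich criterion and an exact chain rule for regular normals from \cite{GO2}.

We start from the same formula for $\T$ and otherwise use only textbook facts. The points of $\T$ are parametrized by a direction, a multiplier and a normal vector. Our main observation is that it suffices to vary these three objects {\em one at a time}. Two of the variations take place in convex polyhedra. The third takes place in the feasible set of an ordinary nonlinear program, for which 2-nondegeneracy implies the basic (Mangasarian--Fromovitz type) constraint qualification. The Lagrange multiplier rule then gives all the information we need about regular normals to $\T$. A penalty problem supplies a convergent sequence of such normals. The faces in the theorem record the active constraints along this sequence, and the second direction $\delta v$ is found by solving a linear equation. The exact formulas of \cite[Propositions 5 and 7]{GY} are neither used nor recovered.

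Several ingredients are borrowed, although we prove them here.
\begin{itemize}
\item Without its regularizing term, the penalty problem is that of Benko and Gfrerer \cite{BG}, which is also used in \cite{Gfr}. The alternative in Proposition \ref{PropPenalty} is modelled on \cite[Propositions 1 and 2]{Gfr}. The difference is that we retain the approximating normals, which makes a second linearization unnecessary.
\item Subtracting a recession direction, as in the last step of that proposition, is a familiar device in existence theorems of Frank--Wolfe type; see \cite{AT}.
\item Lemma \ref{LemFaces} goes back to Dontchev and Rockafellar \cite{DR}.
\item The treatment of the zero direction by lineality and minimax follows \cite[Proposition 6]{GY}; see also \cite{GO2}.
\end{itemize}
For complementarity constraints, an elementary proof of M-stationarity by a different method is due to Harder \cite{Har}.

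The statement needs one correction. Case (b) of \cite[Theorem 5]{GY} asserts that the multiplier $\lb$ lies in a set $\Sigma(0,\zb)$ of extreme points, whereas the argument behind it, \cite[Proposition 6]{GY}, gives $\lb\in\co\Sigma(0,\zb)$. Example \ref{Ex} shows that the assertion is false without the convex hull. Theorem \ref{ThMain} below is their theorem with this hull restored and no other change. All references to \cite{GY} are to the arXiv version of June 2019.

Section 2 collects facts on polyhedra. Section 3 states the constraint qualifications and carries out the penalization. Regular normals to $\T$ and their limits are estimated in Section 4. The theorem and the example are in Section 5.

Norms are Euclidean. We write $C^\circ$, $C^\perp$, $\co C$ and $\ri C$ for the polar cone, orthogonal complement, convex hull and relative interior of $C$, and $[a]^\perp$ for $\{a\}^\perp$. We put $C^+:=\operatorname{span}(C-C)$. The lineality space of a convex cone $C$ is $\Lsp(C):=C\cap(-C)$. Faces are understood to be nonempty.

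\section{Preliminaries from variational geometry}
The {\em tangent cone} $T_\Omega(a)$ to a set $\Omega$ at $a\in\Omega$ consists of all limits of sequences $(a_k-a)/t_k$ with $a_k\in\Omega$ and $t_k\downarrow0$. It is closed. Its polar is the {\em regular normal cone} $\widehat N_\Omega(a)$, written $N_\Omega(a)$ for convex $\Omega$. For $a^*\in\widehat N_\Omega(a)$ the {\em critical cone} is $\K_\Omega(a,a^*):=T_\Omega(a)\cap[a^*]^\perp$. If $a$ is a point of $\Omega$ nearest to $a+r$, then $r\in\widehat N_\Omega(a)$.

We use the Lagrange multiplier rule in the following form.

\begin{theorem}[{\cite[Theorem 6.14]{RW}}]\label{ThKKT}
Let $X,Y$ be closed convex sets, let $h$ be a $C^1$ mapping, and let $v\in V:=X\cap h^{-1}(Y)$. Suppose that $\eta=0$ is the only $\eta\in N_Y(h(v))$ with $-\nabla h(v)^T\eta\in N_X(v)$. Then $\widehat N_V(v)\subseteq\nabla h(v)^TN_Y(h(v))+N_X(v)$.
\end{theorem}

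A set is {\em locally polyhedral} near a point if it agrees, in a neighborhood of that point, with a finite union of convex polyhedra. Such a union has only finitely many regular normal cones, because each is an intersection of normal cones to the pieces.

Let $C$ be a convex polyhedron, let $\bar a^*\in N_C(\bar a)$, and let $C'$ be the face of $C$ on which $\ip{\bar a^*,\cdot}$ is maximal. The following identities are standard:
\begin{gather}
\K_C(\bar a,\bar a^*)=T_{C'}(\bar a)=N_{N_C(\bar a)}(\bar a^*),\label{EqCrit}\\
\K_C(\bar a,\bar a^*)^\circ=N_C(\bar a)+\R\bar a^*\subseteq N_C(\bar a)^+.\label{EqPolar}
\end{gather}
Moreover, for all $a\in C$ near $\bar a$,
\begin{equation}\label{EqNear}
T_C(a)=T_C(\bar a)+\R(a-\bar a),\qquad N_C(a)=N_C(\bar a)\cap[a-\bar a]^\perp.
\end{equation}

\begin{lemma}[cf.\ \cite{DR}]\label{LemFaces}
Put $\bar\K:=\K_C(\bar a,\bar a^*)$. For every $(a,a^*)\in\Gr N_C$ near $(\bar a,\bar a^*)$ we have $a^*\in\bar\K^\circ$, and there are faces $\F_2\subseteq\F_1$ of $\bar\K$ with
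\[
\F_1=\bar\K\cap[a^*]^\perp,\qquad a-\bar a\in\ri\F_2,\qquad \K_C(a,a^*)=\F_1-\F_2.
\]
\end{lemma}
\begin{proof}
Let $e:=a-\bar a$. By \eqref{EqNear}, $a^*\in N_C(\bar a)\subseteq\bar\K^\circ$ and $a^*\perp e$. By \eqref{EqCrit}, and by \eqref{EqNear} applied to the polyhedron $N_C(\bar a)$,
\[
\F_1:=T_C(\bar a)\cap[a^*]^\perp=N_{N_C(\bar a)}(a^*)\subseteq N_{N_C(\bar a)}(\bar a^*)=\bar\K.
\]
So $\F_1=\bar\K\cap[a^*]^\perp$ is a face of $\bar\K$ containing $e$. Let $\F_2\subseteq\F_1$ be the face with $e\in\ri\F_2$. Then $-\F_2\subseteq\F_2+\R e$, and \eqref{EqNear} gives $\K_C(a,a^*)=\F_1+\R e=\F_1-\F_2$.
\end{proof}

\section{Constraint qualifications and the linearized problem}
Fix a feasible point $(\xb,\yb)$ and put $\yb^*:=-\phi(\xb,\yb)$. Derivatives of $F,\phi,G$ are always taken at $(\xb,\yb)$. The feasible set is $\Omega:=P^{-1}(D)$, where
\[
P(x,y):=\big(y,-\phi(x,y),G(x,y)\big),\qquad D:=\Gr\widehat N_\Gamma\times\R^p_-.
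\]
Let
\[
A:=\nabla P(\xb,\yb),\qquad \T:=T_{\Gr\widehat N_\Gamma}(\yb,\yb^*),\qquad S:=T_{\R^p_-}(G(\xb,\yb)).
\]
Since $G(\xb,\yb)+ts\le0$ for $s\in S$ and all small $t>0$, we have $T_D(P(\xb,\yb))=\T\times S$.

A set-valued mapping $M$ is {\em metrically subregular} at $(\bar a,0)\in\Gr M$ if, for some $\kappa>0$ and all $a$ near $\bar a$, one has $\dist(a,M^{-1}(0))\le\kappa\dist(0,M(a))$. The following is \cite[Assumption 1]{GY}.

\begin{assumption}\label{Ass}
\begin{enumerate}
\item[(i)] The mapping $y\rightrightarrows g(y)-\R^q_-$ is metrically subregular at $(\yb,0)$.
\item[(ii)] The generalized Guignard condition $\widehat N_\Omega(\xb,\yb)=\big(A^{-1}(\T\times S)\big)^\circ$ holds, and the mapping $d\rightrightarrows Ad-(\T\times S)$ is metrically subregular at $(0,0)$.
\end{enumerate}
\end{assumption}

Under (i), the critical cone and the multiplier set of the lower level are the convex polyhedra
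\begin{align*}
K&:=\K_\Gamma(\yb,\yb^*)=\{v\mid\nabla g(\yb)v\in T_{\R^q_-}(g(\yb))\}\cap[\yb^*]^\perp,\\
\Lambda&:=\{\lambda\in N_{\R^q_-}(g(\yb))\mid\nabla g(\yb)^T\lambda=\yb^*\}.
\end{align*}
They are called $\bar K_\Gamma$ and $\bar\Lambda$ in \cite{GY}. We abbreviate
\[
H(\lambda):=\nabla^2(\lambda^Tg)(\yb),\qquad Q(v,w):=\big(v^T\nabla^2g_i(\yb)w\big)_{i=1}^q,
\]
so that $\ip{\lambda,Q(v,w)}=\ip{H(\lambda)v,w}$. For $v\in K$, the {\em directional multiplier set} $\Lambda(v)$ is the set of maximizers of $\ip{\cdot,Q(v,v)}$ on $\Lambda$. Thus $\lambda\in\Lambda(v)$ means $Q(v,v)\in N_\Lambda(\lambda)$, and in that case \eqref{EqCrit} gives
\begin{equation}\label{EqCritLambda}
T_{\Lambda(v)}(\lambda)=\K_\Lambda(\lambda,Q(v,v))=N_{N_\Lambda(\lambda)}(Q(v,v)).
\end{equation}

Call a triple $(v,\lambda,z^*)$ {\em admissible} if $v\in K$, $\lambda\in\Lambda(v)$ and $z^*\in N_K(v)$. Limits of admissible triples are admissible, since $N_K$ and $N_\Lambda$ have closed graphs. The next result predates \cite{GY} and is quoted there as well.

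\begin{theorem}[{\cite[Proposition 4.3(iii)]{GM}, \cite[Theorem 4]{GY17}}]\label{ThTan}
Under Assumption \ref{Ass}(i), $\Lambda(v)\ne\emptyset$ for all $v\in K$, and
\[
\T=\{(v,H(\lambda)v+z^*)\mid(v,\lambda,z^*)\mbox{ admissible}\}.
\]
The formula remains true when $\lambda$ is restricted to a fixed, sufficiently large ball.
\end{theorem}

For an admissible triple we write $\N(v,\lambda,z^*):=\widehat N_\T(v,H(\lambda)v+z^*)$.

\begin{proposition}\label{PropPenalty}
Let $(\xb,\yb)$ be a local minimizer of (MPEC) at which Assumption \ref{Ass} holds. Then there are $w^*,w\in\R^m$ and $\sigma\in S^\circ$ with
\begin{equation}\label{EqLagr}
\nabla F+A^T(w^*,w,\sigma)=0
\end{equation}
for which one of the following is true.
\begin{enumerate}
\item[(i)] $(w^*,w)$ is a regular normal to $\T$ at some point.
\item[(ii)] There are admissible triples $(v_k,\lambda_k,z_k^*)\to(\vb,\lb,\zb)$ with $\vb\ne0$, and normals $(w_k^*,w_k)\in\N(v_k,\lambda_k,z_k^*)$ converging to $(w^*,w)$. In addition, for some $\delta x\in\R^n$,
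\begin{subequations}\label{EqDir}
\begin{align}
&\nabla F^T(\delta x,\vb)=0,\label{EqDirA}\\
&\nabla\phi\,(\delta x,\vb)+H(\lb)\vb+\zb=0,\label{EqDirB}\\
&\nabla G_i^T(\delta x,\vb)\le0,\quad\sigma_i\nabla G_i^T(\delta x,\vb)=0\quad\mbox{whenever }G_i(\xb,\yb)=0,\label{EqDirC}\\
&\T\mbox{ is not locally polyhedral near }\big(\vb,-\nabla\phi\,(\delta x,\vb)\big).\label{EqDirD}
\end{align}
\end{subequations}
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1: penalization.} Put $c:=\nabla F$. By minimality and the Guignard condition, $c^Td\ge0$ whenever $Ad\in\T\times S$. By homogeneity, the subregularity estimate of Assumption \ref{Ass}(ii) holds for all $d$. With $\rho:=\kappa\|c\|$ we therefore have
\[
c^Td\ge-\rho\|Ad-\omega\|\qquad\mbox{for all }d\in\R^{n+m},\ \omega\in\T\times S.
\]
For $k=1,2,\dots$ let $(d_k,\omega_k)$ minimize the coercive function
\[
f_k(d,\omega):=c^Td+\frac12\|Ad-\omega\|^2+\frac1{2k}\|d\|^2
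\]
over $\R^{n+m}\times(\T\times S)$, and put $r_k=(w_k^*,w_k,\sigma_k):=Ad_k-\omega_k$. Comparison with $f_k(0,0)=0$ gives
\[
\frac12\|r_k\|^2+\frac1{2k}\|d_k\|^2\le-c^Td_k\le\rho\|r_k\|.
\]
So $r_k$, $c^Td_k$ and $\|d_k\|^2/k$ are bounded, and in particular $d_k/k\to0$. We pass to subsequences without relabeling, and may assume $r_k\to r=(w^*,w,\sigma)$.

Minimality in $d$ gives $c+A^Tr_k+d_k/k=0$, and \eqref{EqLagr} follows. Minimality in $\omega$ says that $\omega_k$ is a point of $\T\times S$ nearest to $\omega_k+r_k$. Hence $r_k\in\widehat N_{\T\times S}(\omega_k)$, and $\sigma\in S^\circ$.

{\bf Step 2: the limiting direction.} Suppose that (i) fails. If $(d_k)$ had a bounded subsequence, then $(\omega_k)$ would have a cluster point $\omega$. This would be a point of $\T\times S$ nearest to $\omega+r$, which gives (i). Hence $t_k:=\|d_k\|\to\infty$, and we may assume $d_k/t_k\to\bar d=:(\delta x,\vb)$. Then $\omega_k/t_k\to A\bar d$, and $c^T\bar d=0$, which is \eqref{EqDirA}. By Theorem \ref{ThTan},
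\[
\omega_k/t_k=(v_k,\,H(\lambda_k)v_k+z_k^*,\,s_k)
\]
with admissible triples, bounded $\lambda_k$, and $s_k\in S$. We may assume $\lambda_k\to\lb$. Then $v_k\to\vb$, $s_k\to\bar s:=\nabla G\,\bar d$, and $z_k^*$ converges to the vector $\zb$ determined by \eqref{EqDirB}.

Because $\T$ and $S$ are cones, $(w_k^*,w_k)\in\N(v_k,\lambda_k,z_k^*)$ and $\sigma_k\in N_S(s_k)$. In the limit $\sigma\in N_S(\bar s)$, which gives \eqref{EqDirC}. If \eqref{EqDirD} were false, one of the closed cones $\N(v_k,\lambda_k,z_k^*)$ would occur for infinitely many $k$. It would contain $(w^*,w)$, and (i) would hold.

{\bf Step 3: $\vb\ne0$.} Suppose that $\vb=0$, so that $A\bar d=(0,\zb,\bar s)$. We may assume that the polyhedral cone $C:=N_K(v_k)\times S$ is independent of $k$. It contains $(z_k^*,s_k)$ and the limit $(\zb,\bar s)$. For large $k$ it also contains
\[
(z_k^*,s_k)-(\zb,\bar s)/t_k.
\]
Indeed, the subtraction does not affect those homogeneous inequalities defining $C$ that are active at $(\zb,\bar s)$, and the others hold by continuity. Theorem \ref{ThTan} now gives $\omega_k-A\bar d\in\T\times S$. But $c^T\bar d=0$ and $\ip{d_k,\bar d}\to\infty$, so for large $k$
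\[
f_k(d_k-\bar d,\omega_k-A\bar d)-f_k(d_k,\omega_k)=\frac{1-2\ip{d_k,\bar d}}{2k}<0.
\]
This contradicts the choice of $(d_k,\omega_k)$.
\end{proof}

\section{Estimating regular normals and their limits}
\subsection{2-nondegeneracy}
\begin{definition}[\cite{GY}]
The mapping $g$ is {\em 2-nondegenerate} at $(\yb,\yb^*)$ in the direction $v\in K$ if $\mu=0$ is the only $\mu\in\Lambda(v)^+$ with $H(\mu)v\in N_K(v)^+$.
\end{definition}

In this section we suppose that Assumption \ref{Ass}(i) holds and that $g$ is 2-nondegenerate in every direction $v\in K\setminus\{0\}$.

The zero direction requires one more notion from \cite{GY}. For each $z^*\in K^\circ$, fix any set $\Sigma(0,z^*)$ of extreme points of $\Lambda$ that meets $\Lambda(v)$ for every $v\in K\cap[z^*]^\perp$. The set of all extreme points is one possible choice.

All our estimates are expressed through the following sets, defined for cones $C\subseteq\R^m$ and $E\subseteq\R^q$:
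\[
\M(v,\lambda;C,E):=\left\{(w^*,w)\;\middle|\;
\begin{array}{l}
w\in C,\quad Q(v,w)\in E^\circ,\\
w^*+H(\lambda)w-2H(\eta)v\in C^\circ\ \mbox{ for some }\eta\in E
\end{array}\right\}.
\]

\subsection{Regular normals}
The directions that form an admissible triple with given $\lambda\in\Lambda$ and $z^*\in K^\circ$ make up the closed cone
\[
V(\lambda,z^*):=\{v\in K\cap[z^*]^\perp\mid Q(v,v)\in N_\Lambda(\lambda)\}.
\]

\begin{lemma}\label{LemKey}
Let $(v,\lambda,z^*)$ be admissible. Every $(w^*,w)\in\N(v,\lambda,z^*)$ satisfies
\begin{equation}\label{EqPartial}
w\in\K_K(v,z^*),\qquad Q(v,w)\in N_{\Lambda(v)}(\lambda),\qquad w^*+H(\lambda)w\in\widehat N_{V(\lambda,z^*)}(v).
\end{equation}
If $v\ne0$, every pair satisfying \eqref{EqPartial} belongs to $\M\big(v,\lambda;\K_K(v,z^*),T_{\Lambda(v)}(\lambda)\big)$.
\end{lemma}
\begin{proof}
The point $(v,H(\lambda)v+z^*)$ is an affine function of each of its three arguments. It stays in $\T$ when $z^*$ alone moves in $N_K(v)$, when $\lambda$ alone moves in $\Lambda(v)$, and when $v$ alone moves in $V(\lambda,z^*)$. Testing $(w^*,w)$ against the resulting tangent vectors gives the three relations \eqref{EqPartial}. For the first we use $N_{N_K(v)}(z^*)=\K_K(v,z^*)$.

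Now let $v\ne0$. We apply Theorem \ref{ThKKT} to $V(\lambda,z^*)$, with $X=K\cap[z^*]^\perp$, $Y=N_\Lambda(\lambda)$ and $h(u)=Q(u,u)$. Here $\nabla h(v)^T\eta=2H(\eta)v$, and by \eqref{EqCrit}, \eqref{EqPolar} and \eqref{EqCritLambda},
\[
N_X(v)=\K_K(v,z^*)^\circ\subseteq N_K(v)^+,\qquad N_Y(h(v))=T_{\Lambda(v)}(\lambda)\subseteq\Lambda(v)^+.
\]
So 2-nondegeneracy implies the hypothesis of Theorem \ref{ThKKT}. The last relation in \eqref{EqPartial} therefore yields $\eta\in T_{\Lambda(v)}(\lambda)$ with $w^*+H(\lambda)w-2H(\eta)v\in\K_K(v,z^*)^\circ$.
\end{proof}

\begin{proposition}\label{PropRegular}
If $(w^*,w)$ is a regular normal to $\T$ at some point, then
\[
(w^*,w)\in\M\big(\vb,\lb;\K_K(\vb,\zb),T_{\Lambda(\vb)}(\lb)\big)
\]
for an admissible triple $(\vb,\lb,\zb)$ such that either $\vb\ne0$, or $\vb=0$, $\Lsp(K)=\{0\}$ and $\lb\in\co\Sigma(0,\zb)$.
\end{proposition}
\begin{proof}
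In view of Lemma \ref{LemKey}, we need only consider a point $(0,\zb)$ with $\zb\in K^\circ$. This point is represented by $(0,\lambda,\zb)$ for every $\lambda\in\Lambda$. Hence \eqref{EqPartial} gives $w\in C:=K\cap[\zb]^\perp$ and
\begin{equation}\label{EqZero}
\ip{w^*+H(\lambda)w,v}\le0\qquad\mbox{for all }\lambda\in\Lambda,\ v\in V(\lambda,\zb).
\end{equation}

{\bf Case I: there is a nonzero $\vb\in\Lsp(K)$.} Then $\zb\in N_K(\vb)$ and $\K_K(\vb,\zb)=C$. For every $\lambda\in\Lambda(\vb)$ both $\vb$ and $-\vb$ lie in $V(\lambda,\zb)$, so \eqref{EqZero} is an equality at $v=\vb$. It follows that $\ip{\cdot,Q(\vb,w)}$ is constant on $\Lambda(\vb)$, and that $\vb$ maximizes $\ip{w^*+H(\lambda)w,\cdot}$ on $V(\lambda,\zb)$. Thus \eqref{EqPartial} holds at $(\vb,\lb,\zb)$ for any $\lb\in\Lambda(\vb)$, and the second part of Lemma \ref{LemKey} applies.

{\bf Case II: $\Lsp(K)=\{0\}$.} Each $v\in C$ lies in $V(\lambda,\zb)$ for some $\lambda$ in the finite set $\Sigma:=\Sigma(0,\zb)$. By the minimax theorem and \eqref{EqZero},
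\[
\min_{\lambda\in\co\Sigma}\ \max_{v\in C,\,\|v\|\le1}\ip{w^*+H(\lambda)w,v}
=\max_{v\in C,\,\|v\|\le1}\ \min_{\lambda\in\co\Sigma}\ip{w^*+H(\lambda)w,v}\le0.
\]
So $w^*+H(\lb)w\in C^\circ$ for some $\lb\in\co\Sigma$, and we take $\vb=0$ and $\eta=0$.
\end{proof}

\subsection{Limits of regular normals}
\begin{proposition}\label{PropLimit}
Let admissible triples $(v_k,\lambda_k,z_k^*)$ converge to $(\vb,\lb,\zb)$ with $\vb\ne0$, and let $(w_k^*,w_k)\in\N(v_k,\lambda_k,z_k^*)$ converge to $(w^*,w)$. Then there are faces $\F_2^v\subseteq\F_1^v$ of $\K_K(\vb,\zb)$, faces $\F_2^\lambda\subseteq\F_1^\lambda$ of $T_{\Lambda(\vb)}(\lb)$, and $\delta v\in\ri\F_2^v$ such that
\begin{gather}
(w^*,w)\in\M(\vb,\lb;\F_1^v-\F_2^v,\F_1^\lambda-\F_2^\lambda),\label{EqM}\\
Q(\vb,\delta v)\in T_{\Lambda(\vb)}(\lb)^\circ,\qquad\F_1^\lambda=T_{\Lambda(\vb)}(\lb)\cap[Q(\vb,\delta v)]^\perp.\label{EqDeltaV}
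\end{gather}
\end{proposition}
\begin{proof}
{\bf Step 1: the faces.} Apply Lemma \ref{LemFaces} to $K$ with the pairs $(v_k,z_k^*)$, and to $\Lambda$ with the pairs $(\lambda_k,Q(v_k,v_k))$, using \eqref{EqCritLambda}. Along a subsequence, $v_k\ne0$ and the four resulting faces do not depend on $k$. They satisfy
\begin{gather}
\K_K(v_k,z_k^*)=\F_1^v-\F_2^v=:C,\qquad T_{\Lambda(v_k)}(\lambda_k)=\F_1^\lambda-\F_2^\lambda=:E,\nonumber\\
v_k-\vb\in\ri\F_2^v,\qquad Q(v_k,v_k)\in T_{\Lambda(\vb)}(\lb)^\circ,\qquad\F_1^\lambda=T_{\Lambda(\vb)}(\lb)\cap[Q(v_k,v_k)]^\perp.\label{EqFacesK}
\end{gather}
Put $U:=N_K(\vb)^+$ and $W:=\Lambda(\vb)^+$. By \eqref{EqPolar} the subspace $U^\perp$ lies in $\K_K(\vb,\zb)$, and hence in each of its faces. So $C^\circ\subseteq U$. Also $T_{\Lambda(\vb)}(\lb)\subseteq W$, so $E\subseteq W$.

{\bf Step 2: passage to the limit.} Lemma \ref{LemKey} provides $\eta_k\in E$ with
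\[
w_k\in C,\qquad Q(v_k,w_k)\in E^\circ,\qquad w_k^*+H(\lambda_k)w_k-2H(\eta_k)v_k\in C^\circ.
\]
If $(\eta_k)$ were unbounded, dividing the last relation by $\|\eta_k\|$ and taking a subsequential limit would give a unit vector $\mu\in W$ with $H(\mu)\vb\in U$. This is excluded by 2-nondegeneracy. So $(\eta_k)$ has a cluster point $\eta\in E$, and \eqref{EqM} follows.

{\bf Step 3: the vector $\delta v$.} The orthogonal complement of the subspace $Q(\vb,U^\perp)+W^\perp$ is $\{\mu\in W\mid H(\mu)\vb\in U\}=\{0\}$. This subspace is therefore all of $\R^q$. Hence, for one fixed $k$, we can find
\[
\delta v\in v_k-\vb+U^\perp\qquad\mbox{with}\qquad Q(\vb,\delta v)-Q(v_k,v_k)\in W^\perp.
\]
Translations by elements of $U^\perp$ map $\F_2^v$ onto itself, so $\delta v\in\ri\F_2^v$. The vectors $Q(\vb,\delta v)$ and $Q(v_k,v_k)$ define the same linear function on $T_{\Lambda(\vb)}(\lb)\subseteq W$, so \eqref{EqFacesK} gives \eqref{EqDeltaV}.
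\end{proof}

\section{The optimality condition for (MPEC)}
\begin{theorem}[{cf.\ \cite[Theorem 5]{GY}}]\label{ThMain}
Let $(\xb,\yb)$ be a local minimizer of (MPEC) at which Assumption \ref{Ass} holds, and let $g$ be 2-nondegenerate at $(\yb,\yb^*)$ in all directions $v\in K\setminus\{0\}$. Then there exist $\vb\in K$, $\lb\in\Lambda(\vb)$, $\zb\in N_K(\vb)$, faces $\F_2^v\subseteq\F_1^v$ of $\K_K(\vb,\zb)$, faces $\F_2^\lambda\subseteq\F_1^\lambda$ of $T_{\Lambda(\vb)}(\lb)$, and vectors
\[
\delta v\in\ri\F_2^v,\qquad w\in\F_1^v-\F_2^v,\qquad\eta\in\F_1^\lambda-\F_2^\lambda,\qquad\sigma\in\R^p_+
\]
satisfying
\begin{subequations}\label{EqOpt}
\begin{align}
&\nabla_xF-\nabla_x\phi^Tw+\nabla_xG^T\sigma=0,\label{EqOptA}\\
&\nabla_yF-\nabla_y\phi^Tw+\nabla_yG^T\sigma-H(\lb)w+2H(\eta)\vb\in-(\F_1^v-\F_2^v)^\circ,\label{EqOptB}\\
&Q(\vb,w)\in(\F_1^\lambda-\F_2^\lambda)^\circ,\label{EqOptC}\\
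&Q(\vb,\delta v)\in T_{\Lambda(\vb)}(\lb)^\circ,\qquad\F_1^\lambda=T_{\Lambda(\vb)}(\lb)\cap[Q(\vb,\delta v)]^\perp,\label{EqOptD}\\
&\sigma_iG_i(\xb,\yb)=0,\qquad i=1,\dots,p.\label{EqOptE}
\end{align}
\end{subequations}
These objects can be chosen with the following further properties. If
\begin{equation}\label{EqFull}
\F_1^v-\F_2^v=\K_K(\vb,\zb)\quad\mbox{and}\quad\F_1^\lambda-\F_2^\lambda=T_{\Lambda(\vb)}(\lb),
\end{equation}
then either {\rm(a)} $\vb\ne0$, or {\rm(b)} $\vb=0$, $\Lsp(K)=\{0\}$ and $\lb\in\co\Sigma(0,\zb)$. If \eqref{EqFull} fails, then $\vb\ne0$ and \eqref{EqDirA}--\eqref{EqDirD} hold for some $\delta x\in\R^n$.
\end{theorem}
\begin{proof}
Take $(w^*,w,\sigma)$ from Proposition \ref{PropPenalty}. The inclusion $\sigma\in S^\circ$ amounts to $\sigma\ge0$ and \eqref{EqOptE}. Equation \eqref{EqLagr} consists of \eqref{EqOptA} and
\[
-w^*=\nabla_yF-\nabla_y\phi^Tw+\nabla_yG^T\sigma.
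\]
So the conditions on $w$ and $\eta$, together with \eqref{EqOptB}--\eqref{EqOptD}, are exactly \eqref{EqM} and \eqref{EqDeltaV}.

In case (i) of Proposition \ref{PropPenalty}, take the triple given by Proposition \ref{PropRegular}. Let $\F_1^v:=\K_K(\vb,\zb)$ and $\F_1^\lambda:=T_{\Lambda(\vb)}(\lb)$, let $\F_2^v$ and $\F_2^\lambda$ be their lineality spaces, and let $\delta v:=0$. Then \eqref{EqM}, \eqref{EqDeltaV} and \eqref{EqFull} hold, and so does (a) or (b).

In case (ii), Proposition \ref{PropLimit} gives \eqref{EqM} and \eqref{EqDeltaV}. Here we have both $\vb\ne0$ and \eqref{EqDir}, so the further properties hold whether or not \eqref{EqFull} does.
\end{proof}

We close by showing that $\co\Sigma(0,\zb)$ cannot be replaced by $\Sigma(0,\zb)$ in case (b).

\begin{example}\label{Ex}
Let $n=m=4$, $e:=(1,1,1,0)$, $b:=(1,1,16,0)$, and
\[
B:=\begin{pmatrix}1&0&-3&0\\0&-1&3&0\\-3&3&1&0\\0&0&0&0\end{pmatrix},\qquad
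\beta(y):=y^TBy=(y_1-3y_3)^2-(y_2-3y_3)^2+y_3^2.
\]
Consider (MPEC) at $\xb=(0,0,0,1)$, $\yb=0$, with $F(x,y):=b^Ty-e^Tx$, $\phi(x,y):=-x$, $G:\equiv-1$ and
\[
g(y):=\big(y_4+\tfrac12\beta(y),\ y_4-\tfrac12\beta(y),\ -y_1,\ -y_2,\ -y_3\big).
\]

{\em The assumptions hold.} The Mangasarian--Fromovitz condition holds for $g$ at $\yb$, with the direction $(1,1,1,-1)$. This gives Assumption \ref{Ass}(i). Part (ii) is immediate from $P(x,y)=(y,x,-1)$. We have
\[
K=\R^3_+\times\{0\},\qquad\Lambda=\{(\lambda_1,\lambda_2,0,0,0)\ge0\mid\lambda_1+\lambda_2=1\},\qquad H(\lambda)=(\lambda_1-\lambda_2)B.
\]
Let $0\ne v\in K$ and $J:=\{i\mid v_i>0\}$. The principal minors of the leading $3\times3$ block of $B$ are $1,-1,1,-1,-8,-10,-1$, so $(Bv)_J=B_{JJ}v_J\ne0$. Elements of $N_K(v)^+$ vanish on $J$, so $Bv\notin N_K(v)^+$. As $\Lambda(v)^+\subseteq\R(1,-1,0,0,0)$, the mapping $g$ is 2-nondegenerate in the direction $v$.

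{\em The point is a local minimizer.} Let $v_1,v_2,v_3\ge0$. Then $\beta(v)\ge0$ implies $v_2-v_1\le7v_3$, and $\beta(v)\le0$ implies $v_1-v_2\le6v_3$. Since $Be=(-2,2,1,0)$, we obtain
\begin{equation}\label{EqEx}
\tau\beta(v)\ge0\quad\Longrightarrow\quad b^Tv-\tau e^TBv\ge v_1+v_2+(16-15|\tau|)v_3.
\end{equation}
A feasible point near $(\xb,\yb)$ satisfies $x=\nabla g(y)^T\lambda$ with $0\le\lambda\perp g(y)\le0$. For $\tau:=\lambda_1-\lambda_2$ this gives $\tau\beta(y)\ge0$, $|\tau|\le x_4$ and $e^Tx\le\tau e^TBy$. By \eqref{EqEx}, $F(x,y)\ge0=F(\xb,\yb)$ as long as $x_4\le16/15$.

{\em No extreme multiplier works.} Take any objects satisfying the conclusion of Theorem \ref{ThMain}, and put $\tau:=\lb_1-\lb_2\in[-1,1]$. Since $\lb\in\Lambda(\vb)$, we have $\tau\beta(\vb)\ge0$. Condition \eqref{EqOptA} forces $w=e$. The vectors $\pm\vb$ lie in every face of $\K_K(\vb,\zb)$, and $\eta\in\Lambda(\vb)^+$ is orthogonal to $Q(\vb,\vb)$. Taking the inner product of \eqref{EqOptB} with $\vb$ therefore gives $b^T\vb-\tau e^TB\vb=0$. By \eqref{EqEx}, $\vb=0$.

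Consequently \eqref{EqFull} holds and we are in case (b). The face $\F_1^v-\F_2^v=K\cap[\zb]^\perp$ of $K$ contains $e\in\ri K$, so it equals $K$. Now \eqref{EqOptB} reads
\[
(1+2\tau,\ 1-2\tau,\ 16-\tau,\ 0)\in\R^3_+\times\R,
\]
that is, $|\tau|\le\frac12$. The two extreme points of $\Lambda$ have $\tau=\pm1$. Hence $\lb\notin\Sigma(0,\zb)$, however this set is chosen.
\end{example}

\end{document}
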